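\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\DeclareMathOperator{\dist}{dist}

\title{The memory needed to evaluate noisy judges on unlabeled data - the price of blind spots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three error independent binary classifiers can be evaluated on an unlabeled stream with eight integer counters. For $n$ classifiers the same data sketch has $2^n$ counters, while the evaluation has only $2n+1$ numbers. How much memory is really needed? The answer depends on the number $k\le n-3$ of classifiers that may lie near a blind spot, where their votes say nothing about the label. A sketch with $2n+k+1$ counters is constructed. Its evaluator is exact on independent tests, and its error grows at most linearly with the correlations. A lower bound is then proved for every deterministic one-pass algorithm that tolerates a small amount of correlation. The bounds agree whenever $\binom{n+k}{k}$ is odd: for fixed $n$, a test of $Q$ items takes $(2n+k+1)\log_2Q+O(1)$ bits. If all one knows is that some three classifiers are informative, the coefficient is $3n-O(\log n)$, and it is exactly $3n-2$ when $n$ is a power of two. The excess over $2n+1$ is topological. Blind classifiers let an evaluation move continuously to its mirror image, and a Stiefel--Whitney class counts the counters that this costs.
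\end{abstract}

\section{Introduction}

Suppose three classifiers label a stream of known length. Write $x_i=1$ when classifier $i$ gives an item the label $\alpha$, and $x_i=0$ when it gives the label $\beta$. Keep running totals of
\begin{equation}
x_1,\quad x_2,\quad x_3,\quad x_1x_2,\quad x_1x_3,\quad x_2x_3,\quad x_1x_2x_3 .
\end{equation}
These seven totals are equivalent to the data sketch of Corrada-Emmanuel \cite{CE}. If the errors are independent, they give the prevalence of $\alpha$ and the six label accuracies, up to a two-point ambiguity. A further classifier $j$ brings two more unknowns and can be evaluated with two more totals, those of $x_j$ and $x_1x_j$. It seems that one counter per unknown is enough.

This scheme fails when one of its first three classifiers is guessing, even if all the others are excellent. Such failures are the \emph{blind spots} of \cite{CE}. A monitor does not know beforehand which classifiers will have them. It could store the sketch of every trio, but that takes about $n^3/6$ counters.

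This paper finds the cost of the protection. Theorem~\ref{th:upper} shows that one extra counter for each possibly blind classifier suffices. Theorem~\ref{th:lower} shows that no deterministic algorithm does better when a certain binomial coefficient is odd. It rests on two separate results. Theorem~\ref{th:linear} extracts a linear sketch from an arbitrary algorithm, and Theorem~\ref{th:collision} finds two evaluations that the sketch confuses.

\subsection{Properties of the evaluation space}

A \emph{test} is a sequence of $Q$ items, each with a hidden label and a vote vector $x\in\{0,1\}^n$. Its \emph{evaluation point} $\theta$ lists the prevalence $P_\alpha$ and the label accuracies $P_{i,\alpha},P_{i,\beta}$. All are sample statistics. The \emph{mirror} $\theta^*$ comes from reversing every hidden label,
\begin{equation}
P_\alpha\to1-P_\alpha,\qquad P_{i,\alpha}\to1-P_{i,\beta},\qquad P_{i,\beta}\to1-P_{i,\alpha}.
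\end{equation}
The votes cannot separate a point from its mirror, so errors are measured by
\[
\dist(\theta,\theta')=\min\bigl(\|\theta-\theta'\|_\infty,\ \|\theta^*-\theta'\|_\infty\bigr).
\]

Put $d_i=P_{i,\alpha}+P_{i,\beta}-1$. The blind spot of classifier $i$ is $d_i=0$. Fix a margin $0<\gamma\le1/3$, and call classifier $i$ \emph{blind} if $|d_i|<\gamma$. For $0\le k\le n-3$, let $\Theta_k$ be the compact set of points with $\gamma\le P_\alpha\le1-\gamma$ and at most $k$ blind classifiers. As in \cite{CE}, classifiers may be worse than chance, and the choice between a point and its mirror is left to the user. The restriction $k\le n-3$ ensures that an informative trio exists.

\subsection{A definition of tolerant stream evaluation}

For a label $\ell$ and a set $I$ of at least two classifiers, the sample correlation $\Gamma_{I,\ell}$ is the average, over the items with label $\ell$, of
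\[
\prod_{i\in I}\bigl(\mathbf 1[i\text{ is correct}]-P_{i,\ell}\bigr).
\]
A test is \emph{$\varepsilon$-independent} if every $|\Gamma_{I,\ell}|\le\varepsilon$. When $\varepsilon=0$, its vote frequencies form a mixture of two product distributions. This mixture is written $\mu(\theta)$, and it satisfies $\mu(\theta^*)=\mu(\theta)$.

An \emph{evaluator with $w$ states} reads the votes once, in order. After each item it is in one of $w$ states, and it outputs a function of the last state. Its memory is $\log_2w$ bits. The transitions are deterministic and otherwise arbitrary. They may depend on $Q$ and on the position in the stream, so the item count is free. The evaluator is \emph{$(\delta,\varepsilon)$-accurate on $\Theta_k$} if its error is at most $\delta$ on every $\varepsilon$-independent test of length $Q$ whose point lies in $\Theta_k$.

A \emph{counter} is a running total of an integer function of $x$ that does not depend on $Q$. A sketch with $M$ counters has $O(Q^M)$ states. Unless stated otherwise, constants may depend on $n$ and $\gamma$, but not on $Q$ or $\varepsilon$.

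\subsection{Previous work and related topics}

Evaluation without an answer key goes back to latent class analysis \cite{LH} and to Dawid and Skene \cite{DS}. Jaffe, Nadler and Kluger \cite{JNK} use the second and third moments of the votes. The streaming formulation, sample correlations and blind spots are taken from \cite{CE}, which was continued in \cite{CE2}. These works do not determine the smallest sketch.

General principles place the number of counters between $2n+1$ and $4n+3$. The first number is the dimension of the evaluation space. The second is the rule that $2r+1$ generic measurements separate an $r$-parameter family \cite{Son,DG}. Both ends are improved here.

Topological lower bounds on the number of measurements are known in quantum tomography \cite{HMW} and phase retrieval \cite{WX}. Vassiliev \cite{Vas} used characteristic classes for the related problem of neighborly embeddings. Section~\ref{sec:topology} applies this established method to $\Theta_k$. The method needs a continuous sketch, and a finite-state algorithm does not come with one.

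For streams with deletions, reductions to linear sketches are due to Ganguly \cite{Gan} and to Li, Nguyen and Woodruff \cite{LNW}. Such reductions can fail for restricted streams \cite{KP}, and a test has no deletions. Our reduction starts from the lower bounds for deterministic approximate counting of Ajtai et al.\ \cite{Ajt} and Wang \cite{Wang}. Lemma~\ref{lem:count} is a version of Wang's potential argument.

Finally, the construction in Section~\ref{sec:upper} borrows an idea from tropical geometry \cite{BG}: under generic weights, few terms can tie for the leading order of magnitude.

\section{Using vote totals to evaluate noisy classifiers}

It is convenient to change coordinates. Let $m_i$ be the mean of $x_i$, and put
\[
v_i=d_i\sqrt{P_\alpha(1-P_\alpha)},\qquad s=\frac{1-2P_\alpha}{\sqrt{P_\alpha(1-P_\alpha)}} .
\]
The map $\theta\mapsto(m,v,s)$ is smooth with a smooth inverse. The mirror sends $(m,v,s)$ to $(m,-v,-s)$. For a set $e$ of classifiers, write $x^e=\prod_{i\in e}x_i$, and let $f_e$ be its mean under $\mu(\theta)$. Conditioning on the label gives the classical formulas
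\begin{align}
f_{ij}&=m_im_j+v_iv_j,\label{eq:pair}\\
f_{ijl}&=m_im_jm_l+m_iv_jv_l+m_jv_iv_l+m_lv_iv_j+s\,v_iv_jv_l .\label{eq:trio}
\end{align}
Points of $\Theta_k$ lie in the compact set
\[
X=[0,1]^n\times V\times[-1/\gamma,1/\gamma],
\]
where $V$ consists of the $v\in[-\frac12,\frac12]^n$ with $|v_i|\ge\gamma^2$ for at least $n-k$ indices. We use \eqref{eq:pair} and \eqref{eq:trio} to define $f_e$ on all of $X$.

\begin{lemma}\label{lem:basic}
(a) For $v,v'\in V$,
\[
\min_\pm\|v\mp v'\|=O\Bigl(\max_{i<j}|v_iv_j-v_i'v_j'|\Bigr).
\]
(b) Let a sketch contain the totals of $x_1,\dots,x_n$, and let all its increments have degree at most three. Write $S(m,v,s)$ for its mean increment. If
\begin{equation}\label{eq:stable}
\min_\pm\|(v,s)\mp(v',s')\|=O\bigl(\|S(m,v,s)-S(m,v',s')\|\bigr)
\end{equation}
on $X$, then the sketch has an evaluator with error $O(\varepsilon)$ on $\varepsilon$-independent tests in $\Theta_k$. The same holds with $X$ and $\Theta_k$ both restricted to $v\ge0$.
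\end{lemma}

\begin{proof}
(a) Say $|v_1|,|v_2|,|v_3|\ge\gamma^2$. We may assume that the maximum is below $\gamma^4/2$. The three pair products of these indices then stay away from zero, with the same signs for $v$ and $v'$. There the formulas
\[
|v_1|=\sqrt{(v_1v_2)(v_1v_3)/(v_2v_3)},\qquad \operatorname{sign}(v_1)\,v_j=(v_1v_j)/|v_1|
\]
are Lipschitz in the pair products.

(b) The map $S$ is Lipschitz and has $m$ among its coordinates. So \eqref{eq:stable} gives $\dist(\theta,\theta')=O(\|S(\theta)-S(\theta')\|)$ on $\Theta_k$, also when $m\ne m'$. Expand each product of votes around its means within each label. This shows that the counters of an $\varepsilon$-independent test, divided by $Q$, equal $S(\theta)+O(\varepsilon)$. Output a point $\hat\theta\in\Theta_k$ for which $S(\hat\theta)$ is nearest to this vector. Then $\|S(\hat\theta)-S(\theta)\|=O(\varepsilon)$. The restricted case has the same proof.
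\end{proof}

One identity will be used repeatedly. With $\bar v=(v+v')/2$ and $h=v-v'$,
\begin{equation}\label{eq:mid}
v_iv_j-v_i'v_j'=\bar v_ih_j+\bar v_jh_i .
\end{equation}

A natural first attempt is to compare each classifier with the vote total of the others. It needs no extra counters if no classifier is worse than chance.

\begin{theorem}\label{th:naive}
On the part of $\Theta_k$ where every $d_i\ge0$, the $2n+1$ counters with increments
\[
x_i,\qquad x_i\sum_{j\ne i}x_j,\qquad \sum_{i<j<l}x_ix_jx_l
\]
give an evaluator with error $O(\varepsilon)$ on $\varepsilon$-independent tests.
\end{theorem}

\begin{proof}
For fixed $m$, the means of the middle counters differ by
\[
(Lh)_i=\sum_{j\ne i}(\bar v_ih_j+\bar v_jh_i).
\]
Here $\bar v\ge0$ has three coordinates of size at least $\gamma^2/2$. Suppose $Lh=0$. Then $h_i=0$ wherever $\bar v_i=0$. On the other indices put $\rho_i=h_i/\bar v_i$. We get
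\[
0=\sum_i\rho_i(Lh)_i=\sum_{i<j}\bar v_i\bar v_j(\rho_i+\rho_j)^2 .
\]
Three or more pairwise opposite numbers are all zero, so $h=0$. By compactness the maps $L$ have uniformly bounded inverses, which controls $v-v'$. The last counter then controls $s-s'$, since the coefficient of $s$ in its mean is at least $\gamma^6$. Lemma~\ref{lem:basic}(b) applies.
\end{proof}

\subsection{The drawbacks of comparing with the total}

Take a balanced test and four classifiers, each equally accurate on the two labels. The accuracies $(0.9,0.9,0.1,0.1)$ and $(0.9,0.1,0.9,0.1)$ give the same counters in Theorem~\ref{th:naive}, and they are not mirrors. Good and bad classifiers cancel, so the total is itself blind. Comparing with a fixed trio avoids this cancellation but works only for $k=0$.

\section{A sketch with one extra counter per blind classifier}\label{sec:upper}

The remedy is to mix all pairs and trios at very different scales. Put
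\[
r=n+k+1,\qquad B=2^r\,r!+1 .
\]
List the pairs of classifiers, followed by the trios, as $e_1,\dots,e_N$. Give $e=e_t$ the weight and the vector
\[
\omega_e=B^t,\qquad A_e=(1,t,t^2,\dots,t^{r-1}).
\]
Any $r$ of the vectors $A_e$ are linearly independent. The weights satisfy no nontrivial integer relation with coefficients smaller than $B$ in absolute value.

\begin{theorem}\label{th:upper}
Let $0\le k\le n-3$. There is an integer $p=p(n,k,\gamma)$ for which the $2n+k+1$ counters with increments
\begin{equation}
x_1,\dots,x_n\qquad\text{and}\qquad\sum_e p^{\,B^N-\omega_e}\,x^eA_e\ \in\mathbb Z^r
\end{equation}
give an evaluator with error $O(\varepsilon)$ on all $\varepsilon$-independent tests in $\Theta_k$. In particular, it is exact on independent tests.
\end{theorem}

\begin{proof}
For two points of $X$ with the same $m$, write
\[
D_e=f_e(m,v,s)-f_e(m,v',s'),\qquad H=\max_e p^{-\omega_e}|D_e| .
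\]
We claim that some $p\ge2$ satisfies, for all such pairs,
\begin{equation}\label{eq:claim}
\Bigl\|\sum_e p^{-\omega_e}D_eA_e\Bigr\|\ge H/p .
\end{equation}
This suffices. It bounds every $D_e$ by a constant times the difference of the sketches. Lemma~\ref{lem:basic}(a) then controls $v$ up to sign, and \eqref{eq:trio} for an informative trio controls $s$. This is \eqref{eq:stable}.

Suppose \eqref{eq:claim} fails for every $p$, and choose a failing pair for each. Then $H>0$. In the rest of the proof $p\to\infty$, constants do not depend on $p$, and we pass to subsequences freely. We may assume that the vector $(p^{-\omega_e}D_e/H)_e$ converges. Its limit $z$ is nonzero and satisfies $\sum_e z_eA_e=0$. Hence its support $F$ has at least $r+1$ elements. We will show that it cannot have so many.

\emph{Step 1: factoring the differences.} Replace $(v',s')$ by its negative if necessary, so that $\|v-v'\|\le\|v+v'\|$. This does not change any $D_e$. Define $\bar v,h$ as in \eqref{eq:mid}, and put $\sigma=s-s'$. Lemma~\ref{lem:basic}(a) and \eqref{eq:trio} give
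\[
\|h\|=O\bigl(\max_{i<j}|D_{ij}|\bigr),\qquad D_{ijl}=\sigma\,\bar v_i\bar v_j\bar v_l+O(\|h\|).
\]
Every trio has a larger weight than every pair, so $p^{-\omega_{ijl}}\|h\|=o(H)$. The limit $z$ is therefore unchanged if the $D_e$ are replaced by $\bar v_ih_j+\bar v_jh_i$ and $\sigma\bar v_i\bar v_j\bar v_l$. It is also unchanged if each zero coordinate of $\bar v$ is replaced by $H/p$. Having done this, put
\[
\rho_i=h_i/\bar v_i,\qquad \xi_{ij}=\rho_i+\rho_j,\qquad \xi_{ijl}=\sigma .
\]
The new differences are $\xi_e\prod_{i\in e}\bar v_i$. Thus, for $e\in F$,
\begin{equation}\label{eq:tie}
\omega_e\log p=\log|\xi_e|+\sum_{i\in e}\log|\bar v_i|-\log H+O(1).
\end{equation}

\emph{Step 2: counting orders of magnitude.} Consider finitely many fixed linear forms in $q$ variables, evaluated along a sequence. On a subsequence, each is always zero or never zero, and the ratio of the absolute values of any two nonzero ones converges in $[0,\infty]$. Put two of them in one class if this limit is finite and positive. There are at most $q$ classes. Indeed, representatives of $q+1$ classes would satisfy a fixed nontrivial linear relation, in which one term would dominate the others. Within a class, the logarithms of the absolute values agree up to $O(1)$.

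\emph{Step 3: counting unknowns.} We may assume that $\bar v$ and $h$ converge, and that $I=\{i:|v_i|<\gamma^2\}$ is fixed. Note that $|I|\le k$. We show that, up to $O(1)$, the right sides of \eqref{eq:tie} are fixed linear forms in at most $r$ quantities, with integer coefficients in $[-2,2]$.

Suppose first that $h\to0$. Then $\log|\bar v_i|=O(1)$ for $i\notin I$. The $\xi_e$ are forms in the $n+1$ variables $\rho_1,\dots,\rho_n,\sigma$. Take one quantity $\log|\xi|-\log H$ for each of their classes, and the quantities $\log|\bar v_i|$ for $i\in I$. These number at most $n+1+k$.

Suppose next that $h$ has a nonzero limit. Then $\max|D_{ij}|$ stays away from zero. The $D_{ijl}$ are bounded, so $F$ contains only pairs. The forms $\rho_i$ and $\rho_i+\rho_j$ together have at most $n$ classes. Take one logarithm for each class, the quantities $\log|\bar v_i|$ for $i\in I$, and $\log H$. These again number at most $n+k+1$. It remains to account for $\log|\bar v_i|$ with $i\notin I$. If $\bar v_i$ has a nonzero limit, it is $O(1)$. Otherwise $h_i=2v_i+o(1)$ stays away from zero, and $\log|\bar v_i|=-\log|\rho_i|+O(1)$. This is the negative of a quantity already taken.

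\emph{Step 4: the contradiction.} Choose $r+1$ elements of $F$. By Cramer's rule, their forms have a nontrivial integer dependency $(\nu_e)$ with $|\nu_e|\le2^rr!<B$. Applying it to \eqref{eq:tie} gives
\[
\Bigl(\sum_e\nu_e\omega_e\Bigr)\log p=O(1).
\]
So $\sum_e\nu_e\omega_e=0$, contrary to the choice of weights.
\end{proof}

\section{A linear subspace that every small evaluator forgets}

An algorithm need not keep counters. It may round them, or change what it stores in response to the data. This section shows that an algorithm with far fewer than $Q^M$ states still forgets a large ball in the kernel of some $M-1$ linear functions. Nothing in it is specific to classifiers.

The alphabet is $\{0,1,\dots,K\}$. The \emph{count vector} of a word lists the number of occurrences of the letters $1,\dots,K$.

\begin{lemma}[after \cite{Wang}]\label{lem:count}
Let an algorithm start in a fixed state and read $T$ letters from $\{0,\dots,M\}$. Suppose its number of states satisfies
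\begin{equation}\label{eq:width}
w\le\frac{(T/4)^M}{4\,M!}.
\end{equation}
Then two words reach the same final state while their count vectors differ by at least $T/(2M)$ in some coordinate.
\end{lemma}

\begin{proof}
Write $|y|$ for the coordinate sum of $y$. For a state $\tau$ reachable at time $t$, consider the count vectors of the words that reach it. Let its \emph{corner} $a_\tau$ be their coordinatewise minimum, and let $b_\tau$ be their largest coordinate sum. For $y\in\mathbb Z_{\ge0}^M$ put
\[
\phi_t(y)=\max\{b_\tau:\tau\text{ is reachable at time }t,\ a_\tau\le y\}.
\]
The all-zero word shows that the set is nonempty. Reading the letter $0$ shows that $\phi_{t+1}(y)\ge\phi_t(y)$. If $y$ is not a corner at time $t$, a maximizing state has $(a_\tau)_i<y_i$ for some $i$. Reading the letter $i$ then shows that $\phi_{t+1}(y)\ge\phi_t(y)+1$.

At least $(T/4)^M/M!\ge4w$ vectors $y$ have $|y|\le T/4$. Each time has at most $w$ corners, so one of these vectors is a corner at no more than $T/4$ of the times $0,\dots,T-1$. For it, $\phi_T(y)\ge3T/4$. Some final state therefore has $b_\tau-|a_\tau|\ge T/2$. A word attaining $b_\tau$ exceeds the corner by at least $T/(2M)$ in some coordinate, and another word attains the corner's value there.
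\end{proof}

\begin{theorem}\label{th:linear}
Let $1\le M\le K$, let $T,L$ be positive integers, and let an algorithm over $\{0,\dots,K\}$ satisfy \eqref{eq:width}. There are a state $\tau$ at time $LT\binom KM$, a point $z_0\in\R^K$, and a subspace $U\subseteq\R^K$ of codimension $M-1$ with the following property. Whenever
\[
z\in U,\qquad\|z\|_2\le\frac{LT}{16M^3K},
\]
some word reaching $\tau$ has a count vector within $KT$ of $z_0+z$ in every coordinate.
\end{theorem}

\begin{proof}
Divide the time into blocks of length $T$, and assign each $M$-element set $I\subseteq\{1,\dots,K\}$ to $L$ blocks. Treat the blocks in order. In block $b$, apply Lemma~\ref{lem:count} from the current state with the letters $I\cup\{0\}$. It gives two words with a common end state, which becomes the current state. Every way of choosing one of the two words in each block leads to the same final state $\tau$.

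Let $u_b$ be the difference of the two count vectors in block $b$. It is supported on that block's set $I$, and
\[
T/(2M)\le\|u_b\|_\infty\le T,\qquad\|u_b\|_2\le2T .
\]
Put $G=\sum_bu_bu_b^{\mathsf T}$ and $\lambda=LT^2/(4M^3K)$. We claim that $G$ has fewer than $M$ eigenvalues below $\lambda$.

Otherwise there is an $M$-dimensional space on which $y^{\mathsf T}Gy<\lambda\|y\|_2^2$ for $y\ne0$. In a basis matrix of this space, choose the set $I$ of $M$ rows whose minor is largest in absolute value. By Cramer's rule, the space has a basis $(y^i)_{i\in I}$ that restricts to the standard basis on $I$ and has all entries in $[-1,1]$. The $L$ blocks assigned to $I$ give
\[
\sum_{i\in I}(y^i)^{\mathsf T}Gy^i\ \ge\ \frac{LT^2}{4M^2}\ =\ \lambda MK\ \ge\ \lambda\sum_{i\in I}\|y^i\|_2^2 ,
\]
a contradiction.

Let $U$ be spanned by the top $K-M+1$ eigenvectors of $G$. A vector $z$ as in the statement equals $Gy$ with $\|y\|_2\le\|z\|_2/\lambda\le1/(4T)$. Hence $z=\sum_b\langle u_b,y\rangle u_b$, with all coefficients in $[-\frac12,\frac12]$. The polytope
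\[
\Bigl\{(q_b):0\le q_b\le1,\ \sum_b(q_b-\tfrac12)u_b=z\Bigr\}
\]
is therefore nonempty. A vertex of it has at most $K$ fractional coordinates. Round them, and use the resulting zeros and ones to choose the words. The rounding changes each count by at most $KT$. The theorem follows, with $z_0$ the sum over blocks of the midpoints of the two count vectors.
\end{proof}

\section{Collisions forced by the two-point ambiguity}\label{sec:topology}

In this section we use the affine coordinates $(c,d,t)\in\R^n\times\R^n\times\R$ given by
\[
P_{i,\alpha}=\tfrac12+c_i+\tfrac12d_i,\qquad P_{i,\beta}=\tfrac12-c_i+\tfrac12d_i,\qquad P_\alpha=\tfrac12+t .
\]
The mirror is the linear map $J(c,d,t)=(c,-d,-t)$.

If one classifier may be blind, the signs of the $d_i$ can be reversed one at a time without leaving $\Theta_1$. This joins a point to its mirror. If $k$ may be blind, there is a whole sphere of such points. For $\zeta$ in the unit sphere $S^k$, the polynomial
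\[
\ell_\zeta(i)=\zeta_0+\zeta_1i+\dots+\zeta_ki^k
\]
vanishes at no more than $k$ of the integers $1,\dots,n$. By compactness there is $b>0$ such that, for every $\zeta$, at least $n-k$ of them have $|\ell_\zeta(i)|\ge b$. Define
\[
g_i(\zeta)=\tfrac45\max\bigl(-1,\min(1,\ell_\zeta(i)/b)\bigr),\qquad \theta(\zeta)=(0,g(\zeta),0).
\]
Then $\theta(-\zeta)=J\theta(\zeta)$. At each of these points, all but at most $k$ classifiers have accuracy $0.9$ or $0.1$.

Let $j(n,k)$ be the largest integer $j$ with $0\le j\le k$ and $\binom{n+j}{j}$ odd. The parity condition says that the binary expansions of $n$ and $j$ have no $1$ in a common position. For example, $j(n,k)=k$ whenever $n$ is a power of two.

\begin{theorem}\label{th:collision}
Let $M=2n+1+j(n,k)$. For every $\kappa>0$ and every continuous $\Phi:\R^{2n+1}\to\R^{M-1}$ with $\Phi\circ J=\Phi$, there are $\zeta\in S^k$ and a unit vector $u$ such that
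\[
\Phi(\theta(\zeta)+\kappa u)=\Phi(\theta(\zeta)-\kappa u).
\]
If $k=n-3$ and $n$ is sufficiently large, the same holds for an integer $M$ with $3n-6\log_2n-10\le M\le3n$.
\end{theorem}

\begin{proof}
Let $\Psi(\zeta,u)$ be the difference of the two sides, and suppose it never vanishes. It satisfies
\[
\Psi(\zeta,-u)=-\Psi(\zeta,u),\qquad\Psi(-\zeta,Ju)=\Psi(\zeta,u).
\]
Identifying $(\zeta,u)$ with $(-\zeta,Ju)$ turns $S^k\times\R^{2n+1}$ into the vector bundle
\[
E=\R^n\oplus(n+1)\mathcal L
\]
over $\RP^k$, where $\mathcal L$ is the tautological line bundle. So $\Psi/\|\Psi\|$ maps the sphere bundle of $E$ to $S^{M-2}$ and commutes with negation.

This induces a map from the projective bundle $\mathbb P(E)$ to $\RP^{M-2}$. In cohomology mod $2$, it pulls the generator back to the tautological class $y$ of $\mathbb P(E)$. Hence $y^{M-1}=0$.

Let $a$ generate $H^1(\RP^k;\mathbb F_2)$. By the projective bundle theorem \cite{Hus}, the cohomology of $\mathbb P(E)$ is free over $\mathbb F_2[a]/(a^{k+1})$ on $1,y,\dots,y^{2n}$, with the relation
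\[
y^n(y+a)^{n+1}=0 .
\]
Let $b_j$ be the coefficient of $y^{2n}$ when $y^{2n+j}$ is written in this basis, and put $b_j=0$ for $j<0$. Then $b_0=1$, and the relation gives $\sum_i\binom{n+1}{i}a^ib_{j-i}=0$ for $j\ge1$. So $b_j$ is the term of degree $j$ in $(1+a)^{-(n+1)}$. This is the dual Stiefel--Whitney class
\[
b_j=\binom{n+j}{j}a^j .
\]
It is nonzero for $j=j(n,k)$, which contradicts $y^{M-1}=0$. The first statement is proved.

The second statement uses three published results.
\begin{enumerate}
\item Let $E,E'$ be real vector bundles over a finite complex of dimension less than $2(\operatorname{rank}E'-\operatorname{rank}E)$. If a fiber-preserving map from the sphere bundle of $E$ to that of $E'$ commutes with negation, then $E$ is isomorphic to a subbundle of $E'$ \cite{HH}.
\item A smooth $k$-manifold whose tangent bundle is a subbundle of a trivial bundle of rank $q>k$ immerses in $\R^q$ \cite{Hir}.
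\item If $l\ge2$ has $\chi$ ones in its binary expansion, then $\RP^{2(l+\chi-1)}$ does not immerse in $\R^{4l-2\chi}$ \cite{Dav}.
\end{enumerate}
Take $l=\lfloor k/2\rfloor-\lceil\log_2k\rceil$ and $q=4l-2\chi$. Since $\chi\le\log_2k$, we have $2(l+\chi-1)\le k$ and
\[
2k-6\log_2k-6\le q\le2k .
\]
By the third result, $\RP^k$ does not immerse in $\R^q$. Put $M=n+q+2$, which lies in the stated range.

If $\Psi$ never vanishes, the first result applies for large $n$. It gives a bundle $W$ of rank $q-n$ with $E\oplus W$ trivial. Since $T\RP^k\oplus\R\cong(k+1)\mathcal L$, the bundle
\[
T\RP^k\oplus(n-k)\mathcal L\oplus W
\]
is stably trivial. Its rank $q$ exceeds the dimension $k$ of the base, so it is trivial. The second result now immerses $\RP^k$ in $\R^q$, a contradiction.
\end{proof}

\section{The memory of a tolerant evaluator}

It remains to turn a collision into two finite tests.

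\begin{theorem}\label{th:lower}
Let $0\le k\le n-3$, and let $M$ be either integer in Theorem~\ref{th:collision}. There are $\delta,c>0$, depending only on $n$, such that for all $Q$ and all $0<\varepsilon\le1$, every evaluator that is $(\delta,\varepsilon)$-accurate on $\Theta_k$ has at least
\[
c\,(\varepsilon Q)^M
\]
states. Consequently, if $\binom{n+k}{k}$ is odd and $\varepsilon>0$ is fixed and sufficiently small, the least memory of such an evaluator is
\[
(2n+k+1)\log_2Q+O(1)\quad\text{bits},
\]
where the last term may depend on $n$, $\gamma$ and $\varepsilon$.
\end{theorem}

\begin{proof}
Number the vote patterns $0,\dots,K$, where $K=2^n-1\ge M$. Let $\tilde\mu(\theta)\in\R^K$ omit the frequency of pattern $0$. It is a polynomial in $\theta$. Put
\[
\eta=20^{-n},\qquad R=\frac{\eta}{64M^3K\binom KM}.
\]
Choose $0<\kappa\le1/100$ so that the points $\theta^\pm=\theta(\zeta)\pm\kappa u$ satisfy
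\[
\|\tilde\mu(\theta^+)-\tilde\mu(\theta^-)\|_2\le R
\]
for all $\zeta$ and all unit vectors $u$. Their accuracies lie in $[0.05,0.95]$, so every pattern has frequency at least $\eta$.

Some coordinate of $2\kappa u$ has size at least $2\kappa/\sqrt{2n+1}$, so $\|\theta^+-\theta^-\|_\infty\ge\kappa/\sqrt{2n+1}$ in the original coordinates. The mirror of $\theta^+$ is at distance at least $0.79$ from $\theta^-$. With $\delta=\kappa/(5\sqrt{2n+1})$, we have
\begin{equation}\label{eq:far}
\dist(\theta^+,\theta^-)\ge5\delta .
\end{equation}

Let $c_1\le\eta/(2\binom KM)$ be a small positive constant, to be fixed below. Set
\[
T=\lfloor c_1\varepsilon Q\rfloor .
\]
If $T=0$, the bound is trivial for $c\le c_1^M$. Otherwise $T\ge c_1\varepsilon Q/2$, and it suffices to show that \eqref{eq:width} is impossible. Assume \eqref{eq:width}, and apply Theorem~\ref{th:linear} with
\[
L=\Bigl\lfloor\frac{\eta Q}{2T\binom KM}\Bigr\rfloor\ge1 .
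\]
Its words have length at most $\eta Q/2$, and its ball has radius at least $RQ$.

Let $\Lambda:\R^K\to\R^{M-1}$ be linear with kernel $U$. Theorem~\ref{th:collision}, applied to $\Lambda\circ\tilde\mu$, gives points $\theta^\pm$ with $\tilde\mu(\theta^+)-\tilde\mu(\theta^-)\in U$. Take the two prefixes that Theorem~\ref{th:linear} provides for
\[
z=\pm\tfrac Q2\bigl(\tilde\mu(\theta^+)-\tilde\mu(\theta^-)\bigr).
\]
They lead to the same state.

Round $Q\mu(\theta^+)$ to an integer vector with sum $Q$, changing each entry by at most $1$. Since $Q\ge1/c_1\ge2/\eta$, every entry is at least $\eta Q/2$. So some suffix completes the first prefix to a stream with exactly these counts. Append the same suffix to the second prefix. The two streams have length $Q$ and receive the same output. The second has counts within $2KT+1$ of $Q\mu(\theta^-)$ on the patterns $1,\dots,K$, and within $K(2KT+1)$ on pattern $0$. Thus the streams have frequencies $\mu(\theta^\pm)+O_n(c_1\varepsilon)$.

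Now supply the hidden labels, separately for each stream. Among the items with a given pattern, assign $\alpha$ to the share prescribed by the mixture at $\theta^\pm$, rounded to a whole item. The joint frequencies of labels and votes are then within $O_n(c_1\varepsilon)$ of those of the independent mixture. Both prevalences are near $1/2$, where evaluation statistics and correlations are Lipschitz in the joint frequencies.

For $c_1$ small enough in terms of $n$, both tests are therefore $\varepsilon$-independent, with true points within $\delta$ of $\theta^\pm$. These points lie in $\Theta_k$, since their prevalences are in $[0.48,0.52]$ and at least $n-k$ classifiers have $|d_i|\ge0.77$. By \eqref{eq:far} they are at least $3\delta$ apart. One output cannot be within $\delta$ of both. This proves the lower bound. There are finitely many choices of $k$ and $M$, so the constants can be taken to depend only on $n$.

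The last statement follows from Theorem~\ref{th:upper}, whose evaluator has $O(Q^{2n+k+1})$ states and error $O(\varepsilon)$.
\end{proof}

For $k=0$ one may take $\zeta=1$, and then every classifier in the two tests is better than chance. So Theorem~\ref{th:naive} is optimal as well. Table~\ref{tbl} collects the results. Its first row says that the sketch of \cite{CE} cannot be improved for three classifiers, even by an algorithm that only approximates the evaluation.

\begin{table}[h]
\centering
\caption{The coefficient of $\log_2Q$ in the memory of a deterministic evaluator that tolerates small correlations. The full data sketch has coefficient $2^n-1$.}
\label{tbl}
\begin{tabular}{lcc}
\toprule
Ensemble & Necessary & Sufficient\\
\midrule
Three classifiers & $7$ & $7$\\
None worse than chance & $2n+1$ & $2n+1$\\
At most $k$ blind & $2n+j(n,k)+1$ & $2n+k+1$\\
At most $k$ blind, $\binom{n+k}{k}$ odd & $2n+k+1$ & $2n+k+1$\\
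Some trio informative, $n$ a power of two & $3n-2$ & $3n-2$\\
Some trio informative, $n$ large & $3n-6\log_2n-10$ & $3n-2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Advantages and disadvantages of the smallest sketches}

The sketch of Theorem~\ref{th:upper} keeps the main guarantees of algebraic evaluation. It uses no randomness, ignores the order of the items, and works for every test length. Only pair and trio correlations enter its error.

Its constants are enormous, however, and the accuracy $\delta$ in Theorem~\ref{th:lower} shrinks quickly with $n$. The results determine how memory grows with the length of the test for a fixed ensemble. They do not supply a well-conditioned sketch for a large one. The exact coefficient also remains undetermined when $\binom{n+k}{k}$ is even.

Two assumptions in the lower bound cannot be dropped. The first is determinism. A randomized evaluator reaches any fixed accuracy, with high probability, from a sample whose size does not depend on $Q$.

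The second is tolerance of some correlation. In an exactly independent test, the counts for one label form an integer tensor $g\bigotimes_i(a_i,q_i-a_i)$, with $g$ an integer and each $a_i/q_i$ in lowest terms. A label with $t$ items has $t=g\prod_iq_i$, so the divisor bound allows only $t^{1+o(1)}$ such tensors. There are thus at most $Q^{3+o(1)}$ independent sketches. By a union bound, some linear form modulo a prime of size $Q^{6+o(1)}$ separates them all. So $(6+o(1))\log_2Q$ bits suffice for any fixed $n$ when $\varepsilon=0$, with no guarantee once a single vote changes.

\section{Broader Impacts}

Monitors are deployed because classifiers can degrade to guessing or become systematically wrong. The results here show that allowing for both failures has a cost that a count of unknowns does not reveal. A deterministic monitor with less memory gives the same report on two nearly independent tests with different evaluations, although the full sketch would have separated them.

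\end{document}
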